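# MORE WIDTH, FEWER TRAPS: GLOBAL CONVERGENCE OF REWEIGHTED ITERATIVE DPO WITH BINARY REWARDS AND GAUSSIAN FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative direct preference optimization (DPO) can stall or cycle when the policy class cannot represent the reward. We show that features carrying no information about the reward can remove the stable points at which it stalls. Consider a log-linear policy with $D\le n-N$ parameters, shared by $N$ prompts with $n$ responses in total. The reward, the base policy, and $D-m$ features are arbitrary and fixed. The other $m$ features are independent Gaussians. If $m\gtrsim(\sqrt{ND}+D^{2/3})\log n$, then with high probability every finite stationary point of the expected reward is a strict saddle, unless the reward is constant within every prompt. For purely Gaussian features, $O(N\log^2n+\log^3n)$ parameters suffice, whereas a tabular policy has $n-N$. For binary rewards and generic fixed features, we deduce that population iterative DPO and IPO converge to accuracy one on every prompt, from almost every initialization and at every inner depth. This requires weighting prompts by inverse accuracy and an explicit bound on the adopted step. With a single prompt, no weighting is needed. Conversely, with purely Gaussian features and $k$ responses per prompt, order $N\log k$ parameters can be necessary just to represent the correct answers.

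## 1 INTRODUCTION

A policy has far fewer parameters than possible responses, so its log-ratios cannot be expected to represent the reward. Can iterative preference learning still reach an optimal policy? For binary rewards and log-linear policies, we show that it can, provided that the policy contains enough random features, hard prompts are upweighted, and the steps are controlled.

Iterative DPO fits a logistic loss to comparisons drawn from the current policy and then adopts the fit as its next reference and sampler. Anonymous (2027) constructs small misspecified models in which a stable fixed point coexists with an attracting cycle of lower reward. Both survive small perturbations of the features. That work restores convergence in one product model. It leaves open how widespread the phenomenon is and whether a safeguard exists for general features.

Removing cycles settles only part of the question, because a damped iteration can stop at a poor local maximum. Global guarantees usually exclude such maxima by assuming a tabular policy, or features that approximate or correctly order the rewards. We make no such assumption. We start from arbitrary features, which may be informative or misleading, and append Gaussian coordinates drawn independently of the task.

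We prove three results.

1. **The landscape.** Once the width condition (5) holds, the expected reward has, with high probability, a quantitatively large gradient or a direction of positive curvature at every parameter. This holds for arbitrary real rewards.
2. **The dynamics.** For binary rewards and inverse-accuracy prompt weights, an explicit safeguard excludes cycles for general features at every inner depth. With the first result and generic fixed features, it gives convergence to perfect accuracy from almost every initialization.
3. **The width.** For purely Gaussian features, a representational lower bound matches the sufficient width up to logarithmic factors.

The conclusions concern population updates and the training prompts. The task is fixed before the Gaussian features are drawn. We make no claim about neural policies, unseen prompts, or the convergence of DPO with graded rewards.

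## 2 RELATED LITERATURE

**Misspecified and iterative preference learning.** DPO and IPO are due to Rafailov et al. (2023) and Gheshlaghi Azar et al. (2024). Gopalan et al. (2025) show that a misspecified DPO fit can lower reward. Chen et al. (2026) study oscillation and collapse under sampling and reference feedback. Kim et al. (2026) prove fast convergence of on-policy learning in a well-specified setting. Our procedure and loss normalization follow Anonymous (2027), extended to several prompts.

**Global convergence of policy optimization.** Tabular softmax policy gradient converges globally (Mei et al., 2020; Agarwal et al., 2021). With function approximation, the bounds of Agarwal et al. contain an approximation error. The closest guarantees without realizability are those of Mei et al. (2023) and Lin et al. (2025) for a single bandit. Their policy-gradient theorems need a linear score that preserves the reward order, together with further feature conditions. Mousavi-Hosseini and Erdogdu (2026) and *Solvable Yet Lost* (2027) treat shared linear policies with one target response per prompt and a margin. With one correct response per prompt, our objective (1) is concave. The difficulty addressed here comes from arbitrary sets of correct responses.

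**Prompt weighting.** Inverse-accuracy weights and the log-accuracy objective are studied by Tajwar et al. (2026). Our ascent estimate starts from the expectation-maximization bound of Dayan and Hinton (1997).

**Random matrices and saddle points.** Whether some zero-sum combination of $n$ Gaussian rank-one matrices is negative definite is the dual question to ellipsoid fitting (Bandeira et al., 2023). The fitting threshold in dimension $m$ is $n\sim m^2/4$ (Misiakiewicz & Wen, 2026; de la Cerda et al., 2026). An argument covering all coefficient vectors therefore needs $m\gtrsim\sqrt n$. We reach polylogarithmic dependence on $n$ by covering only the vectors that a policy can generate, although these depend on the random features. We use the restricted eigenvalue bound of Raskutti et al. (2010), a quadratic offset in the spirit of Liang et al. (2015), and the saddle-avoidance method of Lee et al. (2019).

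## 3 MAIN RESULTS

### 3.1 The procedure and the accuracy target

Prompts $x\in\{1,\dots,N\}$ have disjoint response sets $\mathcal Y_x$ whose union is $\{1,\dots,n\}$. Response $i$ has a base weight $h_i>0$, a reward $r_i\in\mathbb R$, and a feature $\phi_i\in\mathbb R^D$. For $i\in\mathcal Y_x$, define

$$p_\theta(i)=\frac{h_ie^{\theta^\top\phi_i}}{\sum_{j\in\mathcal Y_x}h_je^{\theta^\top\phi_j}},\qquad J_x(\theta)=\sum_{i\in\mathcal Y_x}p_\theta(i)r_i.$$

We call the reward *binary* if it takes exactly the two values $0$ and $1$ on each prompt. Then $J_x$ is the accuracy on prompt $x$, and we set

$$F(\theta)=\frac1N\sum_x\log J_x(\theta),\qquad \mathcal H=\Big(\frac1N\sum_xJ_x^{-1}\Big)^{-1},\qquad \omega_x=\frac{\mathcal H}{NJ_x}.\tag{1}$$

An outer round draws a prompt from $\omega$ and two independent responses $I,I'$ from $p_\theta$. The first wins with Bradley–Terry probability $q_{II'}=\sigma(\gamma(r_I-r_{I'}))$, where $\sigma$ is the logistic function and $0<\gamma<\infty$. Put $d=\phi_I-\phi_{I'}$ and $\bar\gamma=\tanh(\gamma/2)$. Since $q_{II'}-\frac12=\frac{\bar\gamma}2(r_I-r_{I'})$,

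$$M_\theta:=\mathbb E[dd^\top],\qquad b_\theta:=\mathbb E[d(q_{II'}-\tfrac12)]=\bar\gamma\sum_x\omega_x\nabla J_x=\bar\gamma\mathcal H\nabla F.\tag{2}$$

Up to constants, the inner losses are

$$L(w;\theta)=\mathbb E\,\Phi(d^\top w)-b_\theta^\top w,\qquad \Phi_{\rm DPO}(z)=\log\cosh(z/2),\quad \Phi_{\rm IPO}(z)=z^2/8.\tag{3}$$

Let $\Delta\ge1$ bound the norm of every within-prompt feature difference, and let $0<\eta\le4/\Delta^2$. For a depth $K\ge1$, let $w=w(\theta)$ be the result of $K$ gradient steps of size $\eta$ on (3), started at zero. For $K=\infty$, let $w$ be the exact minimizer. The next parameter is $T(\theta)=\theta+aw/\beta$, under either of two adoption rules:

$$\begin{aligned}&\text{damped:}&&a=(1+\Delta^2\|w\|^2)^{-1/2},&&\beta\ge8,&&K\le\infty;\\ &\text{full:}&&a=1,&&\beta\ge18K,&&K<\infty.\end{aligned}\tag{4}$$

For $N=1$, full adoption is the iteration of Anonymous (2027) at a sufficiently large scale $\beta$.

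### 3.2 Global convergence without realizability

Let $\phi_i=(\psi_i,\xi_i)$. The *fixed features* $\psi_i\in\mathbb R^{D-m}$, the weights $h_i$, and the rewards $r_i$ are deterministic. The $\xi_i\sim\mathcal N(0,\mathrm{Id}_m)$ are independent. The case $D=m$ is allowed. Our width condition is

$$C_0\big(\sqrt{ND}+D^{2/3}\big)\log n\ \le\ m\ \le\ D\ \le\ n-N.\tag{5}$$

Throughout, $C_0$ and $C$ denote sufficiently large absolute constants.

For a direction $e\ne0$, let $E_x(e)$ be the set of maximizers of $e^\top\phi_i$ in $\mathcal Y_x$, and choose $i_x\in E_x(e)$. Call the features *simplicial* if, for every $e\neq0$, the vectors $\phi_i-\phi_{i_x}$, over all $x$ and all $i\in E_x(e)\setminus\{i_x\}$, are linearly independent. Almost every feature assignment is simplicial (Lemma A.6), and the condition is vacuous in dimension zero.

**Theorem 3.1 (Perfect accuracy at every inner depth).** *Assume (5), a binary reward, and simplicial fixed features. With probability at least $1-Ce^{-m/C}$ over the Gaussian features, the following holds for both losses, every $\gamma$, and every choice of $\eta,K,\beta$ and adoption rule in Section 3.1. For Lebesgue-almost every $\theta_0$, the iterates $\theta_{t+1}=T(\theta_t)$ satisfy*

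$$J_x(\theta_t)\longrightarrow1\qquad\text{for every prompt }x.$$

Two regimes explain the first inequality in (5).

- **Purely random features.** For $D=m$, it holds once $m\ge C(N\log^2n+\log^3n)$. If responses are strings, then $n$ is exponential in their length while this width is polynomial.
- **Widening a given model.** If $D/(N\log^2n+\log^3n)\to\infty$, a vanishing fraction of random coordinates suffices. The other coordinates may be chosen adversarially with knowledge of the reward, subject to being simplicial.

The misspecification can be nearly total. Take $D=m$, uniform base weights, and response sets of equal size. By rotation invariance, the features explain on average only the fraction $m/(n-N)$ of the within-prompt reward variance.

### 3.3 The landscape of a widened policy

The main step does not require binary rewards, simplicial features, or particular prompt weights. For an objective $G=f(J_1,\dots,J_N)$, define its gradient with respect to the $n$ logits by

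$$c_i(\theta)=\partial_xf\cdot p_\theta(i)\,(r_i-J_x(\theta)),\qquad i\in\mathcal Y_x.\tag{6}$$

This is the gradient that a tabular policy would receive.

**Theorem 3.2 (Slope or positive curvature everywhere).** *Assume (5), with arbitrary fixed $r_i\in\mathbb R$, $h_i>0$, and $\psi_i$. With probability at least $1-Ce^{-m/C}$, simultaneously for all $\theta\in\mathbb R^D$ and all $f$ that are $C^2$ near $(J_x(\theta))_x$,*

$$\max\big\{\|\nabla G(\theta)\|,\ \lambda_{\max}(\nabla^2G(\theta))\big\}\ \ge\ \|c(\theta)\|.\tag{7}$$

*In particular, unless the reward is constant within every prompt, the Hessian has a positive eigenvalue at every stationary point of every positively weighted sum of the $J_x$.*

**Why the inequality holds.** In the Gaussian coordinates, the gradient is $\sum_ic_i\xi_i$. On a subspace of codimension at most $N$, the Hessian agrees with $\sum_ic_i\xi_i\xi_i^\top$. If $c$ is dominated by a few entries, the gradient cannot cancel. If $c$ is spread out, this matrix has more than $N$ positive eigenvalues.

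The obstacle is that $c$ depends on the same Gaussians. We cover all attainable $c$ by $n^{O(D)}$ exponential tilts, each of which depends on only one Gaussian direction. The remaining directions are then independent of the tilt. Along the exceptional direction, Gaussian integration by parts shows that the small coefficients see a common mean shift, which cancels because $\sum_ic_i=0$.

**Corollary 3.3 (Instability and a finite-time bound).** *Let the reward be binary, and work on the event of Theorem 3.2.*

1. *Suppose that the within-prompt feature differences span $\mathbb R^D$. For any fixed positive prompt distribution in place of $\omega$, any depth, and full adoption at any $\beta>0$, every fixed point of iterative DPO or IPO is linearly unstable.*
2. *For $0<\epsilon<1$ and every $\theta_0$, perturbed gradient ascent on $F$ (Jin et al., 2017) finds, with high probability, a policy of mean accuracy at least $1-\epsilon$ in $\widetilde O\big(n^2\Delta^8(1+|F(\theta_0)|)\epsilon^{-4}\big)$ iterations.*

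Part 1 rules out, for binary rewards at this width, the linearly stable fixed point that appears in the coexistence examples of Anonymous (2027). By (2), the gradient in part 2 has the direction of one-step DPO.

### 3.4 A safeguard for general features

The next result is deterministic.

**Theorem 3.4 (Ascent, convergence, and escape).** *Let the reward be binary and let the within-prompt feature differences span $\mathbb R^D$. The procedure of Section 3.1 has the following properties.*

1. *$F$ increases strictly at every nonstationary round, and $\nabla F(\theta_t)\to0$. Every bounded trajectory converges to a stationary point of $F$. In particular, there are no nontrivial cycles.*
2. *The initializations that converge to a stationary point with $\lambda_{\max}(\nabla^2F)>0$ form a Lebesgue-null set.*
3. *If the features are simplicial, every unbounded trajectory has $J_x(\theta_t)\to1$ for all $x$.*

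The prompt weights matter in part 3. Ascent of $F$ keeps every accuracy bounded away from zero, so no prompt can be abandoned in favor of the others.

### 3.5 How much width is necessary

**Proposition 3.5 (A representational lower bound).** *Let $D=m$, and let each prompt have $k\ge3$ responses of equal base weight, exactly one of them correct. If $m\le N\log k/C$, then with probability at least $1-e^{-N\log k/C}$, every $\theta$ has $\min_xJ_x(\theta)\le1/2$.*

Suppose that $\log k\le N\le k^{O(1)}$. For purely Gaussian features, the width needed for the conclusion of Theorem 3.1 on every fixed task then lies between constant multiples of $N\log k$ and $N\log^2k$.

## 4 DISCUSSION

For binary rewards and Gaussian features, global convergence of the reweighted iteration needs only logarithmic factors more parameters than representing one answer per prompt. The width removes finite local maxima, the adoption rule removes cycles, and the prompt weights exclude poor limits at infinity.

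Several questions remain open. Theorem 3.1 is asymptotic, and the bound in Corollary 3.3 is polynomial in $n$, hence exponential in response length. For graded rewards or uniform prompt weights, Theorem 3.2 does not exclude suboptimal limits at infinity. With graded Bradley–Terry rewards, identity (2) also fails. Finally, the random features are independent across responses, and we do not know whether the correlated features of a sequence model can replace them.

## A LEMMAS

Unmarked norms are Euclidean or operator norms. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. Eigenvalues are listed in decreasing order.

**Quoted results.** Besides Gaussian concentration and standard bounds on nets, we use the following.

- **(Q1)** (Raskutti et al., 2010, Theorem 1.) With probability at least $1-Ce^{-m/C}$, every $u\in\mathbb R^n$ satisfies $\|\sum_iu_i\xi_i\|\ge\frac14\sqrt m\,\|u\|-9\sqrt{\log n}\,\|u\|_1$.
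- **(Q2)** (Absil et al., 2005, Theorem 3.2.) Let $F$ be real analytic and $(\theta_t)$ bounded. Suppose that $F(\theta_{t+1})-F(\theta_t)\ge\nu\|\nabla F(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|$ for some $\nu>0$, and that equal consecutive values of $F$ imply equal iterates. Then $(\theta_t)$ converges.
- **(Q3)** (Shub, 1987, Theorem III.7.) Suppose that a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one. Then that point has a neighborhood $B$ such that the points whose forward orbits stay in $B$ lie in a $C^1$ submanifold of positive codimension.
- **(Q4)** (Gordon, 1988.) Let $\Xi\in\mathbb R^{n\times m}$ and $g\in\mathbb R^n$ be standard Gaussian, and let $\mathcal T$ be a finite set of vectors of norm $R$. Then $\mathbb E\min_{\|e\|=1}\max_{u\in\mathcal T}u^\top\Xi e\ge\mathbb E\max_{u\in\mathcal T}u^\top g-R\sqrt m$.
- **(Q5)** (Jin et al., 2017, Theorem 3.) Let $F\le0$ have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and let $\epsilon'\le L_1^2/L_2$. With high probability, perturbed gradient ascent returns a point with $\|\nabla F\|\le\epsilon'$ and $\lambda_{\max}(\nabla^2F)\le\sqrt{L_2\epsilon'}$ within $\widetilde O(L_1|F(\theta_0)|/\epsilon'^2)$ iterations. The hidden factors are polylogarithmic in the problem parameters and the inverse failure probability.

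Lemmas A.1–A.4 assume (5) and use the notation

$$\ell=\log n,\quad \Lambda=100D\ell,\quad U_0=\frac{\sqrt{m/\ell}}{2400},\quad \kappa=U_0\sqrt{\frac m\Lambda}=\frac{m}{24000\,\ell\sqrt D}.$$

Condition (5) gives $m^2\ge C_0^2\ell^2ND$ and $m^3\ge C_0^3\ell^3D^2$. By taking $C_0$ large, we may therefore assume that

$$n,\quad m/N,\quad m/\ell,\quad \kappa/\sqrt N,\quad m\kappa^2/\Lambda\quad\text{exceed any prescribed absolute constant.}\tag{8}$$

Let $\mathcal E$ be the event that (Q1) holds and $\max_i\|\xi_i\|\le2\sqrt m$. Since $\mathbb P(\|\xi_i\|>2\sqrt m)\le e^{-m/2}$, we have $\mathbb P(\mathcal E)\ge1-Ce^{-m/C}$. Write $A(c)=\sum_ic_i\xi_i\xi_i^\top$. Let $\mathcal C$ be the random set of unit vectors of the form $c_i=\mu_xp_\theta(i)(r_i-J_x(\theta))$ for $i\in\mathcal Y_x$, where $\theta\in\mathbb R^D$ and $\mu\in\mathbb R^N$.

**Lemma A.1 (A cover by exponential tilts).** *There is a deterministic set $\mathcal S\subset\mathbb R^m\times\mathbb R^n$ with $|\mathcal S|\le n^{50D}$ such that the following holds on $\mathcal E$, outside an event of probability at most $n^{-D}$. For every $c\in\mathcal C$ there is $(\zeta,y)\in\mathcal S$ with*

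$$\sum_i\big|c_i-y_ie^{\zeta^\top\xi_i}\big|\le n^{-6}.$$

**Lemma A.2 (Cancellation along a tilt).** *Let $g_1,\dots,g_n$ be independent standard normals. Fix $\rho\ge0$, offsets $o_i\in\mathbb R\cup\{-\infty\}$, and signs $\varsigma_i\in\{\pm1\}$. Put $\pi_i=\sigma(\rho g_i+o_i)$, $B=2\sqrt\ell$, and $\bar\rho=\rho\,\mathbf 1\{\rho\le2B\}$. With probability at least $1-2e^{3-\Lambda}$,*

$$\Big|\sum_i\varsigma_i\pi_i(g_i-\bar\rho)\Big|\le B\big(3\|\pi\|^2+36\Lambda\big).$$

**Lemma A.3 (Spread coefficients give positive eigenvalues).** *Let $\xi'_1,\dots,\xi'_n$ be independent standard Gaussians in $\mathbb R^{m-1}$. Fix $c$ with $\|c\|\le2$, and suppose that $z^\top c\ge\kappa$ for some $z$ with $\|z\|_\infty\le1$ and $\|z\|\le\sqrt m$. Then $\widehat A=\sum_ic_i(\xi'_i\xi_i'^\top-\mathrm{Id})$ satisfies*

$$\mathbb P\big(\max_i\|\xi'_i\|\le2\sqrt m,\ \ \lambda_{N+1}(\widehat A)<\kappa/400\big)\le e^{-\Lambda}.$$

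**Lemma A.4 (The alternative for one tilt).** *Fix $(\zeta,y)\in\mathbb R^m\times\mathbb R^n$ and put $c_i=y_ie^{\zeta^\top\xi_i}$. The probability that $\mathcal E$ occurs together with*

$$\tfrac12\le\|c\|\le2,\qquad \Big|\sum_ic_i\Big|\le1,\qquad \Big\|\sum_ic_i\xi_i\Big\|\le2,\qquad \lambda_{N+1}(A(c))<2\tag{9}$$

*is at most $50e^{-\Lambda}$.*

**Lemma A.5 (The inner fit).** *Let the reward be binary, let the feature differences span $\mathbb R^D$, and let the prompt distribution be positive and analytic in $\theta$. For either loss and any $K\le\infty$, the map $w(\theta)$ is real analytic and bounded on $\mathbb R^D$. With $s=\sqrt{1+\Delta^2\|w\|^2}$,*

$$b^\top w\ \ge\ \frac{w^\top Mw}{8s}+\frac\eta2\|b\|^2.\tag{10}$$

*For finite $K$, $\Delta\|w\|\le2K$. At a zero of $b$, we have $w=0$ and $\partial_\theta w=P\,\partial_\theta b$, where $P$ is symmetric and $0\prec P\preceq4M^{-1}$.*

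**Lemma A.6 (Widening preserves simplicial features).** *If the fixed features are simplicial, then almost surely so are the features $(\psi_i,\xi_i)$. If also $D\le n-N$, their within-prompt differences span $\mathbb R^D$. Taking $D=m$ shows that almost every feature assignment is simplicial.*

## B PROOFS

### B.1 Covering the attainable coefficient vectors

*Proof of Lemma A.1.* Put $\delta=n^{-10}$. Fix $c\in\mathcal C$, and split its parameter as $\theta=(\alpha,\zeta)$ according to $(\psi_i,\xi_i)$. On $\mathcal E$ we have $\|\xi_i\|\le2\sqrt m\le n$.

*Step 1: the factors $r_i-J_x$.* In prompt $x$, choose $j$ whose reward is nearest to $J_x$, and put $s=r_j-J_x$. Then $|s|\le|r_i-J_x|$ and $|r_i-r_j|\le2|r_i-J_x|$ for all $i\in\mathcal Y_x$. Call $i$ *near* if $|r_i-r_j|\le\delta|s|$, and *far* otherwise.

If far responses exist, let $\Gamma>0$ be the smallest of their gaps $|r_i-r_j|$. Then $|s|<\Gamma/\delta$. Round $s$ toward zero to a multiple $s'$ of $\delta\Gamma$. Set $\chi_i=1$ for near responses and $\chi_i=r_i-r_j+s'$ for far responses.

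Replace $r_i-J_x$ by $s\chi_i$ on the near class and by $\chi_i$ on the far class. Each replacement has relative error at most $2\delta$. This produces $\tilde c$ with $|\tilde c_i-c_i|\le2\delta|c_i|$, so $\|\tilde c\|\le2$.

The two classes and the values $\chi_i$ are determined by $j$, $\Gamma$, and the integer $s'/(\delta\Gamma)$. Including the signs of $\mu_x$ and $s$, there are at most $9n(n+1)(2\delta^{-2}+1)\le n^{24}$ possibilities per prompt. Hence

$$\tilde c_i=\varsigma_i\exp(v_i+\zeta^\top\xi_i),\qquad v\in V,\tag{11}$$

where $(\varsigma,V)$ belongs to a deterministic list of at most $n^{24N}\le n^D$ pairs. Here $\varsigma\in\{-1,0,1\}^n$. The subspace $V\subset\mathbb R^n$ is spanned by the $D-m$ fixed feature coordinates, the at most $2N$ class indicators, and the vector $(\log(h_i|\chi_i|))_i$, with entry zero where $\chi_i=0$. Thus $\dim V\le D-m+2N+1\le D$.

*Step 2: the case $\|\zeta\|\le n^{10}$.* Here $|\zeta^\top\xi_i|\le n^{11}$. If $\varsigma_i\ne0$, then $|\tilde c_i|\le2$ forces $v_i\le2n^{11}$. If $v_i<-2n^{11}$, then $|\tilde c_i|\le\delta$. Define

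$$y_i=\varsigma_i\exp(\delta\lfloor v_i/\delta\rfloor)\,\mathbf 1\{|v_i|\le2n^{11}\}.$$

For fixed $(\varsigma,V)$, the vector $y$ is determined by the signs of the affine functions $v_i-j\delta$ on $V$, for integers $|j|\le2n^{21}$. There are $H\le n^{23}$ such functions. In dimension at most $D$ they have at most $\sum_{j\le D}2^j\binom Hj\le(2H+1)^D\le n^{24D}$ sign patterns.

Replace $\zeta$ by the nearest point $\zeta'$ of a fixed $\delta$-net of the ball of radius $n^{10}$. The net has at most $n^{21m}$ points. Each retained exponent changes by at most $\delta+n\delta\le2n^{-9}$, so

$$\sum_i\big|\tilde c_i-y_ie^{\zeta'^\top\xi_i}\big|\le n\delta+4n^{-9}\|\tilde c\|_1\le n^{-7}.$$

This step uses at most $n^{46D}$ pairs $(\zeta',y)$.

*Step 3: the case $\|\zeta\|>n^{10}$.* We show that fewer than $4D$ entries of $\tilde c$ have magnitude at least $\delta$. Suppose instead that all entries in a set $I$ of size $4D$ do. By (11), $|v_i+\zeta^\top\xi_i|\le10\ell$ on $I$.

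Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ whose kernel is the restriction of $V$ to $I$. Its rank is at least $3D$. Let $e$ be the point nearest to $\zeta/\|\zeta\|$ in a fixed $\delta$-net of the unit sphere, of size at most $n^{11m}$. Then

$$\big\|\Pi(e^\top\xi_i)_{i\in I}\big\|\le\sqrt n\,(10\ell+n)\,n^{-10}\le n^{-8}.\tag{12}$$

For fixed $(V,I,e)$, the vector in (12) is standard Gaussian in at least $3D$ dimensions. So (12) has probability at most $n^{-24D}$. There are at most $n^D\,n^{4D}\,n^{11D}$ triples. Outside an event of probability $n^{-D}$, none satisfies (12), which proves the claim.

Now round each $\tilde c_i$ toward zero to a multiple $y_i$ of $\delta$. Then $\|\tilde c-y\|_1\le n^{-9}$, and $y$ has fewer than $4D$ nonzero entries, each in $[-2,2]$. There are at most $n^{48D}$ such vectors. Include all the pairs $(0,y)$ in $\mathcal S$.

Together, Steps 2 and 3 give $|\mathcal S|\le n^{50D}$. Adding $\|c-\tilde c\|_1\le2\delta\sqrt n$ gives the stated accuracy. □

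### B.2 Cancellation along the tilted direction

*Proof of Lemma A.2.* Fix one index and suppress it. Gaussian integration by parts gives

$$\mathbb E[g\pi]=\rho\,(\mathbb E\pi-\mathbb E\pi^2)\ge0.\tag{13}$$

If $\rho\le2B$, then $\mathbb E[(g-\bar\rho)\pi]=-\rho\,\mathbb E\pi^2$. If $\rho>2B$, use $g\pi\le B\pi+(g-B)_+$ and $\mathbb E(g-B)_+\le n^{-2}$. Substituting $\mathbb E\pi$ from (13) gives

$$\mathbb E[g\pi]\le B\,\mathbb E\pi^2+\tfrac12\mathbb E[g\pi]+n^{-2}.$$

In both cases,

$$\big|\mathbb E[(g-\bar\rho)\pi]\big|\le2B\,\mathbb E\pi^2+2n^{-2}.$$

For either sign, put $Z=\frac1{36}\{\pm(g-\bar\rho)\pi/B-3\pi^2\}$. Since $B\ge2$, we obtain $\mathbb EZ\le(n^{-2}-\mathbb E\pi^2)/36$.

On $\{|g|\le B\}$, we have $|Z|\le\pi/6$, so $e^Z\le1+Z+\pi^2/36$. On $\{|g|>B\}$, we have $|Z|\le|g|/12$, so $e^Z\le1+Z+e^{|g|/12}$. The latter event has probability at most $2n^{-2}$. By Cauchy–Schwarz,

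$$\mathbb Ee^Z\le1+\frac{n^{-2}}{36}+\big(\mathbb Ee^{|g|/6}\big)^{1/2}\frac{\sqrt2}n\le1+\frac3n.$$

Independence and Markov's inequality give $\mathbb P(\sum_iZ_i>\Lambda)\le e^{3-\Lambda}$. Apply this with the signs $\varsigma_i$ and with the signs $-\varsigma_i$. □

### B.3 Positive eigenvalues from spread coefficients

*Proof of Lemma A.3.* We first bound the expected nuclear norm. Let $Q=\sum_iz_i(\xi'_i\xi_i'^\top-\mathrm{Id})$. The matrices $\xi'_i\xi_i'^\top-\mathrm{Id}$ are independent and centered, with expected squared Frobenius norm $m(m-1)$. Therefore

$$\mathbb E\operatorname{tr}(\widehat AQ)\ge m(m-1)\kappa,\qquad \mathbb E\|\widehat A\|_F^2\le4m^2,\qquad \mathbb E\|\widehat A\|_*^2\le4m^3.$$

For a fixed unit vector $e$, the Bernstein bound for weighted chi-square sums gives

$$\mathbb P\big(|e^\top Qe|>2\|z\|\sqrt u+2\|z\|_\infty u\big)\le2e^{-u}.$$

A $1/4$-net of at most $9^m$ points then gives $\mathbb P(\|Q\|>8u)\le2e^{3m-u}$ for $u\ge m$. Integrating, $\mathbb E(\|Q\|-32m)_+^2\le256e^{-m}\le1$. Since $\operatorname{tr}(\widehat AQ)\le\|\widehat A\|_*\|Q\|$, Cauchy–Schwarz yields

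$$m(m-1)\kappa\le32m\,\mathbb E\|\widehat A\|_*+2m^{3/2}.$$

By (8), $\mathbb E\|\widehat A\|_*\ge m\kappa/64$.

For symmetric $X$, define $S(X)=\sum_{j>N}\lambda_j(X)_+$. It satisfies

$$S(X)\ge\tfrac12(\|X\|_*+\operatorname{tr}X)-\sqrt N\|X\|_F.$$

As $\mathbb E\operatorname{tr}\widehat A=0$, we get $\mathbb ES(\widehat A)\ge m\kappa/128-2m\sqrt N\ge m\kappa/150$. The Lidskii–Mirsky inequality $\sum_j|\lambda_j(X)-\lambda_j(X')|\le\|X-X'\|_*$ shows that $S$ is $1$-Lipschitz in the nuclear norm.

Let $\widetilde A$ be obtained from $\widehat A$ by projecting each $\xi'_i$ onto the ball of radius $2\sqrt m$. Then

$$\mathbb E\|\widetilde A-\widehat A\|_*\le\|c\|_1\,\mathbb E\big[\|\xi'_1\|^2;\ \|\xi'_1\|>2\sqrt m\big]\le2\sqrt n\,me^{-m/4}\le1.$$

Hence $\mathbb ES(\widetilde A)\ge m\kappa/200$. Within the ball, $\|uu^\top-u'u'^\top\|_*\le4\sqrt m\|u-u'\|$. Since $\|c\|\le2$, the variable $S(\widetilde A)$ is an $8\sqrt m$-Lipschitz function of $(\xi'_1,\dots,\xi'_n)$. Gaussian concentration and (8) give

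$$\mathbb P\big(S(\widetilde A)<m\kappa/400\big)\le\exp\Big(-\frac{m\kappa^2}{128\cdot400^2}\Big)\le e^{-\Lambda}.$$

When all $\xi'_i$ lie in the ball, $\widetilde A=\widehat A$. Finally, $S(\widehat A)\ge m\kappa/400$ implies $\lambda_{N+1}(\widehat A)\ge\kappa/400$. □

### B.4 A small gradient forces spread coefficients

*Proof of Lemma A.4.* Write $\zeta=\rho e$ with $\rho\ge0$ and $\|e\|=1$, and decompose $\xi_i=g_ie+\xi'_i$ with $\xi'_i\perp e$. The vector $c$ depends only on $g$, and the $\xi'_i$ are independent of $g$. Set

$$\tau=\frac{U_0}\Lambda,\qquad \pi_i=\frac{|c_i|}{\tau+|c_i|},\qquad u_i=\pi_ic_i,\qquad v_i=c_i-u_i=\tau\operatorname{sgn}(y_i)\pi_i,\qquad U=\|u\|_1.$$

Since $\tau\pi_i\le|c_i|$,

$$\tau\|\pi\|^2\le U,\qquad \|v\|^2\le\tau U.\tag{14}$$

We have $\pi_i=\sigma(\rho g_i+\log(|y_i|/\tau))$. By Lemma A.2, outside an event of probability $2e^{3-\Lambda}$,

$$\Big|\sum_iv_ig_i\Big|\le4\sqrt\ell\,\Big|\sum_iv_i\Big|+2\sqrt\ell\,(3U+36U_0).\tag{15}$$

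Conditionally on $g$, the sum $\sum_iv_i\xi'_i$ is Gaussian with covariance $\|v\|^2\mathrm{Id}_{m-1}$. Outside an event of probability $e^{-\Lambda}$,

$$\Big\|\sum_iv_i\xi'_i\Big\|\le(\sqrt m+\sqrt{2\Lambda})\|v\|\le2\sqrt{U_0U}\le U+U_0.\tag{16}$$

Suppose that $\mathcal E$, (15), (16), and the first three conditions of (9) hold. Then $|\sum_iv_i|\le1+U$. Also $\frac14\sqrt m\|v\|\le U+U_0$ by (14). Applying (Q1) to $u=c-v$ gives

$$\frac{\sqrt m}8\le\frac{\sqrt m}4\big(\|u\|+\|v\|\big)\le2+\Big\|\sum_iv_i\xi_i\Big\|+9\sqrt\ell\,U+U+U_0\le100\sqrt\ell\,(1+U+U_0).$$

This says $3U_0\le1+U+U_0$. Since $U_0\ge1$ by (8), we conclude that $U\ge U_0$.

The event $\{U\ge U_0,\ \|c\|\le2\}$ depends only on $g$. On it, define

$$z_i=\operatorname{sgn}(c_i)\,\pi_i\min\{1,\sqrt{m\tau/U}\}.$$

Then $\|z\|_\infty\le1$, and $\|z\|\le\sqrt m$ by (14). Moreover,

$$z^\top c=\min\{U,\sqrt{m\tau U}\}\ge U_0\sqrt{m/\Lambda}=\kappa.$$

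Apply Lemma A.3 conditionally on $g$. Outside a further event of probability $e^{-\Lambda}$, we get $\lambda_{N+1}(\widehat A)\ge\kappa/400$.

The compression of $A(c)$ to $e^\perp$ is $\widehat A+(\sum_ic_i)\mathrm{Id}$. By interlacing, $\lambda_{N+1}(A(c))\ge\kappa/400-1\ge2$, contradicting the last condition of (9). The excluded probabilities sum to $(2e^3+2)e^{-\Lambda}\le50e^{-\Lambda}$. □

### B.5 Completion of the landscape theorem

*Proof of Theorem 3.2.* Apply Lemma A.4 to every element of $\mathcal S$. The union bound costs $50n^{50D}e^{-\Lambda}=50n^{-50D}$. With probability at least $1-Ce^{-m/C}$, therefore, $\mathcal E$ occurs, the conclusion of Lemma A.1 holds, and no tilt in $\mathcal S$ satisfies (9).

On this event, every $c\in\mathcal C$ satisfies

$$\Big\|\sum_ic_i\xi_i\Big\|\ge1\qquad\text{or}\qquad\lambda_{N+1}(A(c))\ge1.\tag{17}$$

Indeed, suppose that both fail, and let $c'$ be a tilt from $\mathcal S$ with $\|c-c'\|_1\le n^{-6}$. We have $\|c\|=1$, $\sum_ic_i=0$, and $\|\xi_i\|^2\le4m$. Hence $c'$ satisfies all four conditions of (9), a contradiction.

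Now let $c$ be given by (6). If $c=0$, then (7) is immediate. Otherwise $c/\|c\|\in\mathcal C$. Write $\bar\phi_x$ for the mean feature on prompt $x$. Differentiation gives

$$\nabla G=\sum_ic_i\phi_i,\qquad \nabla^2J_x=\sum_{i\in\mathcal Y_x}p_\theta(i)(r_i-J_x)\phi_i\phi_i^\top-\bar\phi_x\nabla J_x^\top-\nabla J_x\bar\phi_x^\top.$$

The first alternative in (17) gives $\|\nabla G\|\ge\|c\|$. In the second, the span of the top $N+1$ eigenvectors of $A(c)$ contains a unit vector $e$ such that $z=(0,e)$ is orthogonal to all $N$ vectors $\nabla J_x$. Every term containing some $\nabla J_x$, including those with second derivatives of $f$, then vanishes from $z^\top\nabla^2G\,z$. Thus

$$z^\top\nabla^2G\,z=e^\top A(c)e\ge\|c\|.$$

This proves (7). For a positively weighted sum of the $J_x$, the vector $c$ vanishes only if the reward is constant within every prompt. □

### B.6 The frozen inner problem

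*Proof of Lemma A.5.* Both potentials are even and satisfy $0<\Phi''\le\frac14$, $\Phi''(0)=\frac14$, and $\lim_{z\to\infty}\Phi'(z)\ge\frac12>|q_{ij}-\frac12|$. Since the differences span, $L$ is strictly convex and coercive. Its minimizer $w^*$ is analytic in $\theta$ by the implicit function theorem. Finite-depth iterates are analytic by composition.

The minimizer solves

$$\mathbb E\big[d\,\{\Phi'(d^\top w^*)-(q_{II'}-\tfrac12)\}\big]=0.$$

Suppose that $\|w^*\|\to\infty$ and $w^*/\|w^*\|\to e$ along some sequence of outer parameters. Take the inner product of this equation with $e$. Pairs with $d^\top e=0$ contribute zero. Every other pair eventually contributes a strictly positive amount, and at least one such pair exists. This contradiction shows that $w^*$ is bounded uniformly in $\theta$.

We have $0\preceq\eta\nabla^2L\preceq\mathrm{Id}$, so a gradient step is a nonexpansive map. Hence $\|w-w^*\|\le\|w^*\|$, which bounds $w$ at every depth. Successive step lengths are also nonincreasing. For finite $K$, this gives $\|w\|\le K\eta\|b\|\le2K/\Delta$, because $\|b\|\le\Delta/2$.

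The descent lemma gives $L(w)\le-\frac\eta2\|b\|^2$ for all $K\le\infty$. Integrating $\tanh u\ge u/\sqrt{1+u^2}$ over $u\ge0$ gives

$$\log\cosh(z/2)\ge\sqrt{1+z^2/4}-1\ge\frac{z^2}{8\sqrt{1+z^2}}.$$

The final bound also holds for $\Phi_{\rm IPO}$. Substituting it into $b^\top w=\mathbb E\Phi(d^\top w)-L(w)$ proves (10).

At a zero of $b$, all inner iterates vanish, and their derivatives obey

$$\partial_\theta w_{j+1}=(\mathrm{Id}-\eta M/4)\,\partial_\theta w_j+\eta\,\partial_\theta b.$$

Thus $P=\eta\sum_{j<K}(\mathrm{Id}-\eta M/4)^j$ for finite $K$. Implicit differentiation gives $P=4M^{-1}$ for $K=\infty$. Both satisfy the stated bounds. □

### B.7 The outer dynamics

*Proof of Theorem 3.4.* Both rules in (4) satisfy $a/\beta\le1/(8s)$. For full adoption, this follows from $8\sqrt{1+4K^2}\le18K$. Put $v=aw/\beta$. Then $\Delta\|v\|\le1/8$, and (10) gives

$$v^\top Mv\le b^\top v=\bar\gamma\mathcal H\,\nabla F^\top v.\tag{18}$$

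Since $\omega_x\ge\mathcal H/N$, the within-prompt covariances satisfy

$$\frac1N\sum_x\operatorname{Cov}_x(\phi)\preceq\frac M{2\mathcal H}.\tag{19}$$

*Part 1.* Apply Jensen's inequality to the policy conditioned on a correct response. Then use $\log\mathbb Ee^X\le\mathbb EX^2$, valid for centered $|X|\le1$. This gives

$$\log\frac{J_x(\theta+v)}{J_x(\theta)}\ge v^\top\nabla\log J_x-\log\mathbb E_xe^{v^\top(\phi-\bar\phi_x)}\ge v^\top\nabla\log J_x-v^\top\operatorname{Cov}_x(\phi)v.$$

Average over $x$ and use (18), (19), and (10):

$$F(\theta+v)-F(\theta)\ge\tfrac12\nabla F^\top v\ge\frac{a\eta}{4\beta}\|b\|^2.\tag{20}$$

The increase is strict unless $\nabla F=0$. Since $w$ is bounded, $a$ is bounded below. As $F\le0$, summing (20) gives $b_{\theta_t}\to0$. Monotonicity also gives

$$J_x(\theta_t)\ge e^{NF(\theta_0)}>0\quad\text{for all }x,t.\tag{21}$$

So $\mathcal H$ is bounded below along the trajectory, and $\nabla F(\theta_t)\to0$.

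On a bounded trajectory, $M/(8s)\succeq\nu\,\mathrm{Id}$ for some $\nu>0$. Then (10) implies $b^\top w\ge\sqrt{2\nu\eta}\,\|b\|\|w\|$. The vectors $\nabla F$ and $v$ are positive multiples of $b$ and $w$, so (20) verifies the inequality in (Q2). Equal consecutive values of $F$ force $b=0$ and hence $v=0$. The trajectory therefore converges, and its limit is stationary.

*Part 2.* At a stationary point, $w=0$ and $a=1$. Lemma A.5 gives

$$\partial_\theta T=\mathrm{Id}+\frac{\bar\gamma\mathcal H}\beta P\,\nabla^2F.$$

This matrix is similar to $\mathrm{Id}+(\bar\gamma\mathcal H/\beta)P^{1/2}\nabla^2F\,P^{1/2}$. If $\lambda_{\max}(\nabla^2F)>0$, it has an eigenvalue greater than one.

Moreover, $\nabla^2\log J_x=\operatorname{Cov}_x(\phi\mid r=1)-\operatorname{Cov}_x(\phi)$. By (19), $\mathcal H\nabla^2F\succeq-M/2$. Since $P\preceq4M^{-1}$, all eigenvalues of $\partial_\theta T$ are at least $1-2/\beta>0$. Thus $T$ is a local diffeomorphism at every stationary point.

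If there are no stationary points, the claim is trivial. Otherwise the analytic function $\det\partial_\theta T$ is not identically zero, so its zero set is null. Off that set, $T$ is a local diffeomorphism. Consequently, preimages of null sets under $T$ are null.

Cover the stationary points having $\lambda_{\max}(\nabla^2F)>0$ by countably many open neighborhoods from (Q3). A trajectory converging to one of these points eventually stays in one such neighborhood, so some iterate lies in the corresponding null submanifold. Its initialization therefore belongs to a countable union of iterated preimages of null sets.

*Part 3.* Choose a subsequence with $\|\theta_t\|\to\infty$, $\theta_t/\|\theta_t\|\to e$, and $p_{\theta_t}\to\bar p$. On prompt $x$, the limit $\bar p$ is supported on $E_x(e)$. Its accuracies $\bar J_x$ are positive by (21). Define

$$\bar c_i=\frac{\bar p(i)(r_i-\bar J_x)}{N\bar J_x},\qquad i\in\mathcal Y_x.$$

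These coefficients sum to zero within each prompt. Since $\nabla F(\theta_t)\to0$,

$$\sum_x\ \sum_{i\in E_x(e)\setminus\{i_x\}}\bar c_i(\phi_i-\phi_{i_x})=0.$$

The simplicial condition forces $\bar c=0$. The sum of $\bar c_i$ over the correct responses of prompt $x$ is $(1-\bar J_x)/N$, so every $\bar J_x$ equals one. Hence $F(\theta_t)\to0$ along the subsequence and, by monotonicity, along the whole sequence. This implies $J_x(\theta_t)\to1$ for every $x$. □

### B.8 Completion of the convergence results

*Proof of Lemma A.6.* Fix nonempty sets $E_x\subset\mathcal Y_x$ and points $i_x\in E_x$. Let $[\Psi\ \ \Xi]$ be the matrix with rows $\phi_i-\phi_{i_x}$, for $i\in E_x\setminus\{i_x\}$. The block $\Xi$ has a density. Almost surely, the rank of the matrix is the smaller of its number of rows and $\operatorname{rank}\Psi+m$. This holds simultaneously for the finitely many choices of sets and points.

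Suppose that $E_x=E_x(e)$ for some $e\ne0$ and that the rows are dependent. The rank is then $\operatorname{rank}\Psi+m$, so every kernel vector has zero Gaussian component. Since $e$ lies in the kernel, $e=(e_0,0)$ with $e_0\ne0$. The $E_x$ are then the maximizer sets of $e_0$ for the fixed features. By hypothesis the rows of $\Psi$ are independent, a contradiction.

If some $e\ne0$ were orthogonal to all within-prompt differences, then $E_x(e)=\mathcal Y_x$ for every $x$. This would give $n-N$ independent vectors in $e^\perp$, which is impossible when $D\le n-N$. □

*Proof of Theorem 3.1.* Work on the events of Theorem 3.2 and Lemma A.6. Neither depends on the parameters of the procedure. For $G=F$, the vector (6) is nonzero at every finite $\theta$. By (7), every stationary point of $F$ has $\lambda_{\max}(\nabla^2F)>0$. Parts 1 and 2 of Theorem 3.4 show that almost every trajectory is unbounded. Part 3 gives the conclusion. □

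*Proof of Corollary 3.3.* For fixed prompt weights, $b=\bar\gamma\nabla G$ with $G=\sum_x\omega_xJ_x$. By (10), every fixed point has $b=0$. Its Jacobian is $\mathrm{Id}+(\bar\gamma/\beta)P\nabla^2G$, which has an eigenvalue greater than one by (7). This proves part 1.

For $G=F$, we have $\|c\|_1=\frac2N\sum_x(1-J_x)$. Hence (7) gives

$$\frac1N\sum_x(1-J_x)\le\frac{\sqrt n}2\max\{\|\nabla F\|,\ \lambda_{\max}(\nabla^2F)\}.$$

The second and third derivatives of $\log J_x$ are differences of second and third central moments of the features. We may therefore take $L_1=2\Delta^2$ and $L_2=2\Delta^3$. Applying (Q5) with $\epsilon'=\epsilon^2/(nL_2)$ proves part 2. □

### B.9 The representational lower bound

*Proof of Proposition 3.5.* Let $\Xi$ have rows $\xi_i$. Let $\mathcal T$ consist of the vectors that, within each prompt, equal $-1$ at the correct response, $+1$ at one incorrect response, and zero elsewhere. Each has norm $\sqrt{2N}$. Put

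$$X=\min_{\|e\|=1}\max_{u\in\mathcal T}u^\top\Xi e.$$

For $k\ge3$, the expected maximum of $k-1$ standard normals is at least $c_1\sqrt{\log k}$, for an absolute constant $c_1>0$. By (Q4),

$$\mathbb EX\ge c_1N\sqrt{\log k}-\sqrt{2Nm}\ge\tfrac12c_1N\sqrt{\log k}$$

whenever $m\le c_1^2N\log k/8$. The variable $X$ is $\sqrt{2N}$-Lipschitz in $\Xi$, so $\mathbb P(X\le0)\le\exp(-c_1^2N\log k/16)$.

If $X>0$, then for every $\theta\ne0$ some prompt has an incorrect response with a larger logit than its correct response. Its accuracy is below $1/2$. At $\theta=0$, every accuracy equals $1/k$. □
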